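# Too Smooth to Memorize: Why Denoising Policies Adhere to the Action Manifold

Claude

*Autonomous unpublished manuscript*

| Policy | Evaluations | Off-manifold error | Result |
|---|---|---|---|
| Any linear smoother | 1 | $\gtrsim n^{-(\beta+1)/d}$ | Theorem 1(a) |
| Bayes-optimal regression, manifold known | 1 | $\gtrsim n^{-2\beta/d}$ | Theorem 1(b) |
| Minimal iterative policy (MIP), $\alpha$ large | 2 | $\lesssim n^{-(2\beta+2)/d}$ | Theorem 4(c) |
| MIP with its denoising step repeated | $O(1)$ | $\lesssim n^{-\alpha/d}$ | Theorem 4(b) |
| Any learner, manifold unknown | any | $\gtrsim n^{-\alpha/d}$ | Proposition 4.1 |

**Table 1.** Rates for $n$ demonstrations on a grid of $d$-dimensional observations, a $C^\alpha$ action manifold, and a generic deterministic $C^\beta$ expert. Upper bounds hold on every task, and lower bounds hold on explicit tasks. Both MIP rows have validation error $O(n^{-\beta/d})$, the same order as the best regression.

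## Abstract

Pan et al. (2025) found that a two-step denoising policy stays closer to the manifold of expert actions than regression does, at similar validation loss and even when the expert is deterministic. They left the mechanism open. We prove one.

Suppose the valid actions form an observation-dependent $C^\alpha$ manifold, and the expert is a generic $C^\beta$ selection from it, with $1<\beta<\alpha$. Then *every* denoiser with bounded derivatives, whose training loss matches that of projection onto the manifold, approximates this projection near the expert. Each deterministic application squares the off-manifold error until it is very small. A constant number of steps attains the minimax rate $n^{-\alpha/d}$, whose exponent does not depend on the expert. On sufficiently smooth curved manifolds, two evaluations already adhere better than Bayes-optimal regression that is told the manifold. The main tool is an interpolation inequality: the values of a smooth function on the graph of an irregular expert control its derivatives across that graph.

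## 1 Introduction

Policies that produce an action by denoising are now standard in robot behavior cloning (Chi et al., 2023). Their success is usually credited to fitting multimodal action distributions. Pan et al. (2025) tested this explanation and found that it fails on common benchmarks. They matched the performance of flow policies with a **minimal iterative policy** (MIP), which takes one regression step and one denoising step and uses noise only in training. A theory of these policies has to account for four of their findings.

- **F1.** The advantage over regression persists when the expert is deterministic.
- **F2.** Validation losses are similar, but denoised actions lie closer to the manifold of expert actions. They call this *manifold adherence*.
- **F3.** Neither training noise alone nor iteration alone produces the effect.
- **F4.** The gap in performance appears on high-precision tasks.

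They show that ridge-regularized linear models do not explain F2, and they single out an explanation as the main theoretical gap in their work.

**The difficulty with deterministic experts.** An accurate denoiser is known to project onto the support of the data. For a deterministic expert, the support given an observation is one point. The exact denoiser ignores its noisy input and returns the expert's action, just as the exact regressor does. Any advantage must therefore come from the way a learned denoiser is *inaccurate*.

> Why should a denoiser that fails to learn the expert still learn the constraints that the expert obeys?

Our answer applies when the constraints are simpler than the expert's particular way of meeting them. A smooth network cannot reproduce the expert's fine detail from the observation, so it must copy that detail from the noisy action. We show that it must then copy all $k$ directions along the manifold, together with their noise. At noise level $\sigma$, this costs a loss of $k\sigma^2$. A network with no more loss than that must remove the noise in every other direction.

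### 1.1 Contributions

**Contribution 1 (Accurate regression does not yield adherence, Section 3).** We bound the off-manifold error of linear smoothers and of Bayes-optimal regression from below.

**Contribution 2 (Smoothness and low training loss force projection, Section 4.1).** This is the main theorem. It is deterministic, and it concerns only the function that the network computes. It assumes nothing about the number of parameters, the optimizer or the accuracy of the score.

**Contribution 3 (A few steps are minimax optimal, Sections 4.2–4.4).** Norm-penalized training meets the hypotheses of the main theorem and gives the rates in Table 1. The guarantee fails if the noise is removed or the denoiser can memorize.

**Contribution 4 (Adherence controls closed-loop performance, Section 5).** When actions on the manifold are optimal, the faster rate carries over to closed-loop performance, with linear dependence on the horizon.

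**Takeaway.** The irregularity that makes an expert hard to imitate also reveals the directions in which actions are free to vary. Denoising uses this information, so its precision is set by the smoothness of the task.

## 2 Preliminaries

Fix integers $d\ge1$, $m>k\ge1$ and $\alpha\ge3$. Fix a non-integer $\beta\in(1,\alpha)$ and put $q=\lceil\beta\rceil$. We write $|\cdot|$ for the Euclidean norm of a vector or array, and $\|\cdot\|_\gamma$ for the $C^\gamma$ norm, which includes the supremum norm.

Observations lie in $O=[0,1)^d$. A *dyadic cube* $Q$ is one of the half-open cubes obtained by repeatedly bisecting $O$. Its side length is $s_Q$.

**Tasks and experts.** The valid actions at observation $o$ form the manifold
$$
M_o=\{\psi(o,v):v\in\mathbb R^k\}\subset\mathbb R^m,\qquad \psi(o,v)=(v,\varphi(o,v)).
$$
The expert is the deterministic map $f(o)=\psi(o,u(o))$, where $u:\mathbb R^d\to\mathbb R^k$ satisfies $\|u\|_\beta\le L$. The function $\varphi$ is $C^\alpha$, with norm at most $L_\varphi$ on $[-1,2]^d\times\{|v|\le L+4\}$.

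The learner knows neither $\varphi$ nor $u$. It sees pairs $(o_i,a_i)$ with $a_i=f(o_i)$ for $i\le n$. The *off-manifold error* and *validation error* of a policy $\pi$ are
$$
\operatorname{off}(\pi)=\sup_{o\in O}\operatorname{dist}(\pi(o),M_o),\qquad \operatorname{err}(\pi)=\sup_{o\in O}|\pi(o)-f(o)|.
$$

We make two assumptions at a resolution $h\in(0,1]$.

**Assumption 2.1 (Coverage).** Every dyadic cube with $s_Q\ge h$ contains a fraction of the $o_i$ between $s_Q^d/L$ and $Ls_Q^d$.

A regular grid has $h\asymp n^{-1/d}$. Independence is not required. For example, take $N$ independent trajectories whose occupancy density is bounded above and below. By a Chernoff bound, they have $h\asymp(\log N/N)^{1/d}$ with high probability.

**Assumption 2.2 (Irregularity).** There is $\kappa\in(0,1]$ such that, for every dyadic cube with $s_Q\ge h$, every unit vector $\theta\in\mathbb R^k$ and every polynomial $p$ of degree less than $q$,
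$$
\sup_Q|\theta\cdot u-p|\ge\kappa s_Q^\beta .
$$

This says that the expert is nowhere smoother than $C^\beta$, in any direction along the manifold. The exponent $\beta$ may be large, and nothing is required below the resolution of the data. The condition is typical in two senses (Appendix D).

**Proposition 2.1.**

*(a) The functions that satisfy Assumption 2.2 for all $h$, with a $\kappa$ independent of $h$, form an open dense subset of $C^\beta$. Each has a neighborhood on which one $\kappa$ works.*

*(b) There is a random function $U$ of arbitrarily small $C^\beta$ norm with the following property. For every $u_0\in C^\beta$, almost surely $u_0+U$ satisfies Assumption 2.2 for all $h$, with $\kappa=c\,(\log(2/h))^{-\beta-2}$ for a random $c>0$.*

**The minimal iterative policy.** MIP trains a regressor $g_0$ and a denoiser $g:\mathbb R^d\times\mathbb R^m\to\mathbb R^m$ on the losses
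$$
\mathcal L_{\rm reg}(g_0)=\frac1n\sum_i|g_0(o_i)-a_i|^2,\qquad
\mathcal L_\sigma(g)=\frac1n\sum_i\mathbb E|g(o_i,a_i+\sigma z)-a_i|^2,
$$
where $z\sim\mathrm N(0,I_m)$ and $0<\sigma\le1$. Inference is deterministic:
$$
\pi_0(o)=g_0(o),\qquad \pi_{t+1}(o)=g(o,\pi_t(o)).
$$
The policy of Pan et al. is $\pi_1$. In their notation, $\sigma=(1-t_\star)/t_\star$ and $g(o,x)=\pi_\theta(o,t_\star x,t_\star)$. We treat their two time slices as separate functions.

**Constants.** The notation $X\lesssim Y$ hides a constant depending on $d,m,\alpha,\beta,L,L_\varphi,\kappa$, and on the bound $B$ introduced in Section 4. It never depends on $n$, $h$ or $\sigma$. In our upper bounds the dependence on $B$ and $1/\kappa$ is polynomial, so the experts of Proposition 2.1(b) cost only logarithmic factors.

## 3 Accurate regression does not yield manifold adherence

Fix a ball $\mathcal U\subset C^\beta$ of uniformly irregular experts, as given by Proposition 2.1(a). Fix any observations $o_1,\dots,o_n$. Constants in lower bounds may depend on $\mathcal U$ and on the task.

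A *linear smoother* is a policy $\pi(o)=\sum_iw_i(o)a_i$ whose scalar weights do not depend on the actions and satisfy $|\sum_iw_i(o)|\ge1/2$. Examples are nearest neighbors, local polynomials, and kernel ridge regression whenever it roughly reproduces constants.

**Theorem 1.**

*(a) Let $k=d$, $m=d+1$ and $\varphi(o,v)=\langle o,v\rangle$. For every linear smoother $\pi$, some expert in $\mathcal U$ gives $\operatorname{off}(\pi)\gtrsim n^{-(\beta+1)/d}$.*

*(b) Let $m=k+1$, and let $\varphi(o,\cdot)$ be strongly convex, uniformly in $o$. There is a prior on $\mathcal U$, independent of $n$, for which $\pi_{\rm Bayes}(o)=\mathbb E[f(o)\mid a_1,\dots,a_n]$ almost surely satisfies*
$$
\operatorname{dist}(\pi_{\rm Bayes}(o),M_o)\gtrsim n^{-2\beta/d}
$$
*on a set of observations of volume at least $2^{-d-1}$. Under this prior, every learner has root mean squared validation error $\gtrsim n^{-\beta/d}$.*

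The proof is in Appendix C. In (a), the action is a velocity that must stay tangent to a paraboloid. Each $M_o$ is flat, and the error comes from mixing actions that were valid at different observations.

In (b), the predictor knows the manifold and has the best possible held-out squared error. It leaves the manifold because it averages over its uncertainty about the expert. Neither bound improves with $\alpha$.

## 4 A denoiser that cannot memorize must project

Throughout this section, Assumptions 2.1 and 2.2 hold. Define the effective resolution
$$
\ell=\max\{h,\ \sigma^{2/(\alpha+\beta)}\}.
$$

### 4.1 Smoothness and low training loss force projection

Projection onto $M_o$ keeps the noise in $k$ directions, so its loss is about $k\sigma^2$.

**Definition 4.1.** A denoiser is *well trained*, with constant $B\ge1$, if
$$
\|g\|_\alpha\le B\qquad\text{and}\qquad \mathcal L_\sigma(g)\le\sigma^2\,(k+B\ell^{\alpha-\beta}).
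$$

**Theorem 2 (Informal).** *Let $g$ be well trained. Let $x$ be any action within $O(\ell^\beta)$ of $f(o)$, let $x^\circ$ be its projection onto $M_o$, and put $\delta=|x-x^\circ|$. Then, at most observations $o$,*
$$
|g(o,x)-x^\circ|\lesssim\delta^2+\ell^{(\alpha-\beta)/2}\,\delta+\ell^\alpha .
$$
*The same bound holds at every observation, with smaller positive powers of $\ell$.*

Appendix A gives the formal statement and its proof.

The theorem reaches inputs that the training noise does not. The radius $\ell^\beta$ can exceed $\sigma$ by an arbitrarily large factor. Moreover, the demonstrations lie on a $d$-dimensional surface, which has measure zero in the $(d+k)$-dimensional set of valid observation–action pairs.

The proof also shows that every $g$ with $\|g\|_\alpha\le B$ has loss at least $\sigma^2(k-CB\ell^{\alpha-\beta})$. The exact denoiser has loss zero. So, for small $\ell$, a well-trained denoiser has score error of order $1/\sigma$ on the training distribution. It adheres to the manifold without fitting that distribution.

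### 4.2 Penalized training produces such a denoiser

Lemma B.1 constructs a compactly supported map $\Pi$ with $\|\Pi\|_\alpha\lesssim1$ that agrees with the projection to first order at the expert's actions. It is used only in the analysis.

**Theorem 3.** *Let $\mathcal N$ be a norm on a function space containing $\Pi$, with $\|g\|_\alpha\le\mathcal N(g)$. Put $\lambda=\sigma^2\ell^{\alpha-\beta}$. Every $g$ that minimizes $\mathcal L_\sigma(g)+\lambda\mathcal N(g)^2$ to within $\lambda$ is well trained, with $B\lesssim1+\mathcal N(\Pi)^2$.*

The choice $\mathcal N=\|\cdot\|_\alpha$ always qualifies. When $\varphi\in C^\infty$, so do suitable multiples of two other norms:

- The $H^s$ norm with $s>\alpha+(d+m)/2$. This is Matérn kernel ridge regression, a convex quadratic problem.
- The norm $\int(1+|\zeta|)^\alpha|\hat g(\zeta)|\,d\zeta$. This is an infinitely wide two-layer cosine network with a weight penalty.

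None of these procedures needs to know $k$.

### 4.3 A few steps are minimax optimal

**Theorem 4.** *The following hold for sufficiently small $h$.*

*(a) **One objective.** Put $\sigma=h^{(\alpha+\beta)/2}$ and $\lambda=h^{2\alpha}$. Let $(g_0,g)$ minimize*
$$
\mathcal L_{\rm reg}(g_0)+\mathcal L_\sigma(g)+\lambda\big(\|g_0\|_\alpha^2+\|g\|_\alpha^2\big)
$$
*to within $\lambda$. Let $K=\lceil\log_2(\alpha/\beta)\rceil+1$ and fix $\tau\in(0,1)$. Outside a set of observations of volume $\tau$,*
$$
\operatorname{dist}(\pi_K(o),M_o)\lesssim h^\alpha,\qquad|\pi_K(o)-f(o)|\lesssim h^\beta .
$$
*Here the constants and the threshold on $h$ also depend on $\tau$.*

*(b) **Every observation.** Let $g$ be well trained at any noise level $0<\sigma\le h^{\alpha+d/2}$. Let $g_0$ be any policy with $\operatorname{err}(g_0)\lesssim h^\beta$. For some $K=K(\alpha,\beta,d)$,*
$$
\operatorname{off}(\pi_K)\lesssim h^\alpha,\qquad\operatorname{err}(\pi_K)\lesssim h^\beta .
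$$

*(c) **Two evaluations.** In (b), let $\alpha\ge3\beta+2+d/2$, and let $g_0$ be the local polynomial regressor of Lemma B.2. Then*
$$
\operatorname{off}(\pi_0)\lesssim h^{\beta+1},\qquad \operatorname{off}(\pi_1)\lesssim h^{2\beta+2},\qquad \sup_O|\pi_1-\pi_0|\lesssim h^{\beta+1}.
$$

**Proposition 4.1.** *For any $n$ observations and any learner, there is a task with $m=k+1$, $\|\varphi\|_\alpha\lesssim1$ and expert in $\mathcal U$ on which $\operatorname{dist}(\pi(o),M_o)\gtrsim n^{-\alpha/d}$ on a set of expected volume at least $2^{-d-2}$.*

The proofs are in Appendices B and C.

Part (a) uses the same norm and penalty weight for both steps. The denoiser ends up smooth because its noisy input already supplies the expert's detail. Since $h$ may be replaced by any coarser resolution, (a) also gives error $\sigma^{2\alpha/(\alpha+\beta)}$ at larger noise levels.

Part (c) reproduces F1 and F2. The second evaluation moves the action by much less than the validation error $h^\beta$, yet it doubles the exponent of the off-manifold error.

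### 4.4 Each ingredient is needed

The examples below use $M_o=\{(v,y):y=0\}\subset\mathbb R^2$. All maps are smoothly cut off far from the data. The first two items correspond to F3.

**Iteration without noise.** At $\sigma=0$, the identity has bounded norm and zero loss. Iterating it changes nothing.

**Noise without a noisy expert action.** Suppose the last step is trained on inputs computed only from $o$ and independent noise. This covers the straight-flow ablation of Pan et al., and their variants that feed back the first prediction. The policy is then a regressor. Its best possible held-out loss is attained by $\pi_{\rm Bayes}$, to which Theorem 1(b) applies on curved tasks.

**A denoiser that can memorize.** Take grid data and mollify $f$ at scale $h$. Add bumps of radius $\asymp h$ and height $O(h^\beta)$ to interpolate the data. Add one normal bump of height $h^\beta$ between grid points. The result ignores $x$, has norm $O(h^{\beta-\alpha})$ and zero loss, and is $h^\beta$ off the manifold.

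**An expert with no irregularity.** If $u=0$, the map $(v,y)\mapsto(0,y)$ is well trained and corrects no normal error.

**Fewer steps.** The map $(v,y)\mapsto(v,y^2)$ is well trained and exactly squares the error. Starting from error $h^\beta$, it needs $\log_2(\alpha/\beta)$ steps to reach $h^\alpha$.

## 5 Adherence controls closed-loop performance

Pan et al. conjecture that adherence matters because tasks are more sensitive to some error directions than to others. We formalize this by letting $M_o$ consist of optimal actions.

Consider a Markov decision process with state space $O$, horizon $H$ and arbitrary transitions. Let $J$ be the expected return, and let $V_t^\star,Q_t^\star$ be the optimal value functions.

**Corollary 5.1.** *Suppose $V_t^\star(o)-Q_t^\star(o,a)\le L_\star\operatorname{dist}(a,M_o)$ for all $t,o,a$. The policy of Theorem 4(b) satisfies*
$$
J(f)-J(\pi_K)\lesssim L_\star H\,h^\alpha .
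$$
*There is such a process, with $L_\star=1$, in which $J(f)-J(\pi_{\rm Bayes})\gtrsim H\,n^{-2\beta/d}$.*

*Proof.* The expert is optimal. Telescoping, as in Kakade and Langford (2002), gives
$$
J(f)-J(\pi)=\sum_{t}\mathbb E_\pi\big[V_t^\star(o_t)-Q_t^\star(o_t,\pi(o_t))\big]\le L_\star H\operatorname{off}(\pi).
$$
For the lower bound, take a task from Theorem 1(b), independent uniform states, and reward $-\min\{1,\operatorname{dist}(a,M_o)\}$. ∎

The learner's trajectory need not stay near the expert's. With grid data, a per-step tolerance $\epsilon$ requires $O(\epsilon^{-d/\alpha})$ demonstrations for the iterated policy, and $\Omega(\epsilon^{-d/(2\beta)})$ for Bayes-optimal regression. When $\alpha>2\beta$, the ratio diverges as the tolerance shrinks, in agreement with F4.

## 6 Related Work

**Denoising and manifolds.** The relation between input noise and a Jacobian penalty is due to Bishop (1995). Rifai et al. (2011) and Alain and Bengio (2014) developed the picture of autoencoders that preserve tangent directions and contract normal ones. Permenter and Yuan (2024) analyze denoising as approximate projection. Li et al. (2025) and Alieva et al. (2026) show that support recovery tolerates large score errors, and Huang et al. (2026) derive approximate projection from mean-field training.

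The closest result is that of Shen, Hsieh and He (2026). They obtain the minimax manifold rates of Aamari and Levrard (2019), up to logarithms, from coarse scores. Their data have a density bounded below on the manifold, and their score class satisfies an eikonal equation and a rank condition. Here each $M_o$ carries a single expert action, and the only structural restriction on the denoiser is a derivative bound.

**Regression and control.** It is classical that conditional means leave curved sets (Hastie and Stuetzle, 1989; Blau and Michaeli, 2018). Theorem 1(b) quantifies this for a deterministic expert. Our task model follows the uncontrolled-manifold view of motor control (Scholz and Schöner, 1999; Todorov and Jordan, 2002). Simchowitz et al. (2025) study compounding error away from the demonstrated states, which our coverage assumption excludes.

**Interpolation on irregular sets.** Assumption 2.2 is a higher-order, multivariate form of the Hölder roughness of Hairer and Pillai (2013). Lemma A.1 adapts the idea behind their bound on the derivative of a controlled rough path. Clausel and Nicolay (2010) prove prevalence results for uniform irregularity.

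Bos and Milman (1995) relate Gagliardo–Nirenberg inequalities on general sets to Markov inequalities. Narcowich et al. (2005) prove sampling inequalities on full-dimensional domains. Lemma A.2 belongs to this family. To our knowledge, its form for sampled irregular graphs is new, as is its use in learning.

## 7 Discussion

Manifold adherence follows from a difference in smoothness between a task and its demonstrator. It needs no multimodality, accurate score or randomness at inference. The theory also makes a testable prediction: on deterministic demonstrations, $\mathcal L_\sigma/\sigma^2$ should level off near the manifold dimension $k$ until the network begins to memorize.

**Theoretical gaps.** We enforce smoothness by a penalty. We do not show that stochastic gradient descent on a shared deep network supplies it. The regression lower bounds cover linear smoothers and the Bayes predictor, not every regression algorithm. Our constants depend on dimension, so the rates do not certify a gain at the particular level $\sigma=1/9$ used by Pan et al.

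**Broader applications.** It remains to treat flows that pass through intermediate noise levels, and rollouts that leave the region covered by the demonstrations.

## References

- E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*, 2019.
- G. Alain and Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *JMLR*, 2014.
- A. Alieva, G. Iyer, A. Novikov and L. Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.
- C. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Comput.*, 1995.
- Y. Blau and T. Michaeli. The perception-distortion tradeoff. *CVPR*, 2018.
- L. Bos and P. Milman. Sobolev–Gagliardo–Nirenberg and Markov type inequalities on subanalytic domains. *GAFA*, 1995.
- C. Chi et al. Diffusion policy: Visuomotor policy learning via action diffusion. *RSS*, 2023.
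- M. Clausel and S. Nicolay. Some prevalent results about strongly monoHölder functions. *Nonlinearity*, 2010.
- M. Hairer and N. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Ann. Probab.*, 2013.
- T. Hastie and W. Stuetzle. Principal curves. *JASA*, 1989.
- W. Huang et al. Provably learning diffusion models under the manifold hypothesis: Collapse and refine. arXiv:2605.20235, 2026.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- X. Li, Z. Shen, Y.-P. Hsieh and N. He. When scores learn geometry: Rate separations under the manifold hypothesis. arXiv:2509.24912, 2025.
- F. Narcowich, J. Ward and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 2005.
- C. Pan et al. Much ado about noising: Dispelling the myths of generative robotic control. arXiv:2512.01809, 2025.
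- F. Permenter and C. Yuan. Interpreting and improving diffusion models from an optimization perspective. *ICML*, 2024.
- S. Rifai, P. Vincent, X. Muller, X. Glorot and Y. Bengio. Contractive auto-encoders. *ICML*, 2011.
- J. Scholz and G. Schöner. The uncontrolled manifold concept. *Exp. Brain Res.*, 1999.
- Z. Shen, Y.-P. Hsieh and N. He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792, 2026.
- M. Simchowitz, D. Pfrommer and A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. *COLT*, 2025.
- E. Todorov and M. Jordan. Optimal feedback control as a theory of motor coordination. *Nat. Neurosci.*, 2002.

## Appendix A: Analysis of smooth denoisers

In Appendices A and B, we multiply $\varphi$ by a smooth cutoff equal to one near $[0,1]^d\times\{|v|\le L+3\}$. Then $\|\varphi\|_\alpha\lesssim1$ globally, and the nearest points of actions within distance one of $f(o)$ are unchanged.

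Let $P(o,v)$ be the orthogonal projector onto the tangent space of $M_o$ at $\psi(o,v)$. Taylor polynomials of $C^\beta$ functions have degree $q-1$.

### A.1 Formal statement of Theorem 2

**Theorem 5.** *Let Assumptions 2.1 and 2.2 hold, and let $\eta\ge\ell^{\alpha-\beta}$. Suppose $\|g\|_\alpha\le B$ and $\mathcal L_\sigma(g)\le\sigma^2(k+\eta)$. Then there are functions $\varepsilon,\rho:O\to[0,\infty)$ satisfying*
$$
\begin{aligned}
\|\varepsilon\|_{L^2(O)}&\lesssim h^\alpha+\sigma\sqrt\eta, &\qquad \sup\varepsilon&\lesssim h^\alpha+(\sigma\sqrt\eta)^{\frac{2\alpha}{2\alpha+d}},\\
\|\rho\|_{L^2(O)}&\lesssim\sqrt\eta, & \sup\rho&\lesssim\eta^{\frac{\alpha-1}{2\alpha-2+d}},
\end{aligned}
$$
*with the following property. Let $o\in O$, and let $x$ satisfy $r:=|x-f(o)|\le1$. Let $x^\circ$ be any nearest point to $x$ on $M_o$, and put $\delta=|x-x^\circ|$. Then*
$$
|g(o,x)-x^\circ|\lesssim\varepsilon(o)+r^{\alpha/\beta}+\rho(o)\,\delta+\delta^2. \tag{A.1}
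$$

**Remark A.1.** For a well-trained denoiser, take $\eta=B\ell^{\alpha-\beta}$. Then $\sigma\sqrt\eta\lesssim\ell^\alpha$, and Theorem 2 follows from Markov's inequality and the supremum bounds.

### A.2 Supporting lemmas

We first show that a smooth function that is small on an irregular graph has a small derivative across it.

**Lemma A.1.** *Let $\xi:[0,1]^d\to\mathbb R^k$ have $\|\xi\|_\beta\lesssim1$ and satisfy Assumption 2.2 at resolution $t_0$. Let $\mathcal B=[0,1]^d\times[-C,C]^k$ contain the graphs of $\xi$ and of all its Taylor polynomials. Let $G(\omega,w)$ be a real function on $\mathcal B$ with $\|G\|_q\lesssim1$. For every dyadic length $t\in[t_0,1]$,*
$$
\sup_{\omega\in O}|\nabla_wG(\omega,\xi(\omega))|\lesssim t^{-\beta}\sup_{\omega\in O}|G(\omega,\xi(\omega))|+t^{q-\beta}.
$$

*Proof.* Let $\mu$ be the supremum on the right. Fix $\omega_0$, and put $\theta=\nabla_wG(\omega_0,\xi(\omega_0))$. Let $T$ be the Taylor polynomial of $\xi$ at $\omega_0$, and let $Q\ni\omega_0$ be the dyadic cube of side $t$.

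On $Q$ we have $|\xi-T|\lesssim t^\beta$, and both graphs stay within $O(t)$ of $(\omega_0,\xi(\omega_0))$. Since $q\ge2$, the gradient $\nabla_wG$ is Lipschitz. Hence
$$
G(\omega,\xi(\omega))=G(\omega,T(\omega))+\theta\cdot(\xi-T)(\omega)+O(t^{\beta+1})\qquad\text{on }Q.
$$
The function $G(\omega,T(\omega))$ has bounded $C^q$ norm, so on $Q$ it is within $O(t^q)$ of a polynomial of degree less than $q$. Since $q<\beta+1$, the function $\theta\cdot\xi$ is within $\mu+O(t^q)$ of such a polynomial. Irregularity gives $\kappa|\theta|t^\beta\le\mu+O(t^q)$. ∎

Iterating this bound directly would lose in the exponent at each step. The next lemma avoids the loss by applying it only after rescaling to a stopping cube.

**Lemma A.2 (Transversal interpolation inequality).** *Let $2\le\gamma\le\alpha$ be an integer. Let $e(o,v)$ be a vector-valued $C^\gamma$ function with $|D^je|\le1$ for $1\le j\le\gamma$, and with $|e(o,u(o))|\le1$ on $O$. Let $j_*$ be the largest integer with $j_*\beta<\gamma$, and define*
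$$
R^2=\frac1n\sum_i|e(o_i,u(o_i))|^2,\qquad
\Lambda(o)=\max_{0\le j\le j_*}|D_v^je(o,u(o))|^{1/(\gamma-j\beta)}.
$$
*Under Assumptions 2.1 and 2.2,*
$$
\int_O\Lambda^{2\gamma}+\frac1n\sum_i\Lambda(o_i)^{2\gamma}\lesssim h^{2\gamma}+R^2,\qquad
\sup_O\Lambda^\gamma\lesssim h^\gamma+R^{\frac{2\gamma}{2\gamma+d}}. \tag{A.2}
$$
*Moreover, whenever $|v-u(o)|\le2$,*
$$
|e(o,v)|\lesssim\Lambda(o)^\gamma+|v-u(o)|^{\gamma/\beta}. \tag{A.3}
$$

*Proof.* **Step 1: stopping cubes.** Let $C_0\ge2$ be a constant chosen below. Starting from $O$, subdivide a dyadic cube $Q$ unless
$$
s_Q<C_0h\qquad\text{or}\qquad\sup_Q\Lambda\ge s_Q .
$$
This gives a finite partition of $O$. Every terminal cube satisfies
$$
s_Q\ge h,\qquad \sup_Q\Lambda\le2s_Q . \tag{A.4}
$$
For $Q\ne O$, this holds because its parent was subdivided. For $Q=O$, it holds because $\Lambda\le1$.

Call a terminal cube *large* if $s_Q\ge C_0h$. A large cube has $\sup_Q\Lambda\ge s_Q$. We claim that it also satisfies
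$$
\frac1n\sum_{o_i\in Q}|e(o_i,u(o_i))|^2\gtrsim s_Q^{2\gamma+d}. \tag{A.5}
$$

**Step 2: rescaling.** Fix a large cube with corner $o_Q$ and side $s$. Let $T$ be the Taylor polynomial of $u$ at $o_Q$. Writing $o=o_Q+s\omega$, set
$$
\xi(\omega)=s^{-\beta}(u-T)(o),\qquad E(\omega,w)=s^{-\gamma}\,e\big(o,\,T(o)+s^\beta w\big).
$$
Then $\|\xi\|_\beta\lesssim1$ on the unit cube, and $\xi$ is irregular at resolution $h/s$ with the same $\kappa$. Let $\mathcal B$ be a box as in Lemma A.1. We show that $\|E\|_\gamma\lesssim1$ on $\mathcal B$, with a constant independent of $C_0$.

The function $(o,v)\mapsto e(o,T(o)+v)$ has bounded derivatives of order $\gamma$. A derivative of $E$ of order $i$ in $\omega$ and $j$ in $w$ carries the factor $s^{i+j\beta-\gamma}$. This factor is at most one when $i+j=\gamma$, so $|D^\gamma E|\lesssim1$.

Next put
$$
\mu_j=\sup_{\omega\in O}|D_w^jE(\omega,\xi(\omega))|=s^{j\beta-\gamma}\sup_{o\in Q}|D_v^je(o,u(o))|.
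$$
By (A.4), $\mu_j\le2^\gamma$ for $j\le j_*$. For $j_*<j\le\gamma$ we have $j\beta\ge\gamma$, so $\mu_j\le1$. Taylor expansion in $w$ around $\xi(\omega)$ now gives $|E|\lesssim1$ on $\mathcal B$. The standard inequality $\|E\|_\gamma\lesssim\sup|E|+\sup|D^\gamma E|$ on a box completes this step.

**Step 3: $E$ is not small on the graph.** For $j<j_*$ we have $\gamma-j>(j+1)\beta-j\ge\beta$, and hence $\gamma-j\ge q$. Lemma A.1 therefore applies to the components of $D_w^jE$:
$$
\mu_{j+1}\le C\big(t^{-\beta}\mu_j+t^{q-\beta}\big)\qquad\text{for every dyadic }t\in[1/C_0,1].
$$
Set $c_{j_*}=1/2$. For $j=j_*-1,\dots,0$, choose a dyadic $t_j$ and then $c_j\in(0,1/2]$ such that
$$
Ct_j^{q-\beta}\le c_{j+1}/2,\qquad Ct_j^{-\beta}c_j\le c_{j+1}/2 .
$$
Require $C_0\ge1/t_j$ for all $j$. If $\mu_0\le c_0$, induction gives $\mu_j\le c_j\le1/2$ for all $j\le j_*$. But $\sup_Q\Lambda\ge s$ says that one of these $\mu_j$ is at least one. Hence $\mu_0>c_0$.

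The function $E(\omega,\xi(\omega))$ has bounded Lipschitz constant. Its norm is therefore at least $c_0/2$ on a dyadic subcube of some constant side $c'$. Require also $C_0\ge1/c'$. By coverage, the corresponding subcube of $Q$ contains a fraction at least $(c's)^d/L$ of the data. On it, $|e(o,u(o))|\ge c_0s^\gamma/2$. This proves (A.5). All these choices can be made polynomial in $\kappa$.

**Step 4: summation.** The terminal cubes are disjoint, so (A.5) gives
$$
\sum_{Q\text{ large}}s_Q^{2\gamma+d}\lesssim R^2 .
$$
Each large cube has Lebesgue and empirical measure $\lesssim s_Q^d$, and $\Lambda\le2s_Q$ on it. On the other terminal cubes, $\Lambda\le2C_0h$. Both bounds in (A.2) follow.

Finally, put $b=|v-u(o)|$. Since $j_*+1\le\gamma$, Taylor expansion gives
$$
|e(o,v)|\lesssim\sum_{j\le j_*}\Lambda(o)^{\gamma-j\beta}b^j+b^{j_*+1}.
$$
Each summand is at most $\max\{\Lambda(o),b^{1/\beta}\}^\gamma$. Also $j_*+1\ge\gamma/\beta$ and $b\le2$. This proves (A.3). ∎

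We now apply this inequality to a denoiser. Let $\bar g(o,x)=\mathbb E\,g(o,x+\sigma z)$, and define
$$
e(o,v)=\bar g(o,\psi(o,v))-\psi(o,v),\qquad F(o,v)=D_x\bar g(o,\psi(o,v))-P(o,v).
$$
Let $R^2$ and $S^2$ be the averages of $|e|^2$ and $|F|^2$ over the points $(o_i,u(o_i))$. If $\|g\|_\alpha\le B$ with $B\ge1$, then $\|\bar g\|_\alpha\le B$. So Lemma A.2 applies to $e/(CB)$ with $\gamma=\alpha$, and to $F/(CB)$ with $\gamma=\alpha-1$.

**Lemma A.3 (Loss inequality).** *If $\|g\|_\alpha\le B$ and $B\ge1$, then*
$$
\mathcal L_\sigma(g)\ge k\sigma^2+\tfrac12R^2+\sigma^2S^2-CB\sigma^2\ell^{\alpha-\beta},
$$
*where $C$ does not depend on $B$.*

*Proof.* No constant in this proof depends on $B$. Gaussian integration by parts gives $\mathbb E[g(o,a+\sigma z)z^\top]=\sigma D_x\bar g(o,a)$. By Bessel's inequality for the orthonormal functions $1,z_1,\dots,z_m$,
$$
\mathcal L_\sigma(g)\ge R^2+\frac{\sigma^2}n\sum_i|P_i+F_i|^2
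=R^2+k\sigma^2+\sigma^2S^2+\frac{2\sigma^2}{n}\sum_i\operatorname{tr}(F_iP_i).
$$
Here the subscript $i$ denotes evaluation at $(o_i,u(o_i))$.

Differentiating $e$ gives $D_ve=F\,D_v\psi$. The matrix $D_v\psi$ has the same range as $P$, and its singular values are at least one. Hence $|\operatorname{tr}(FP)|\le\sqrt k\,|D_ve|$.

Let $\Lambda$ be the function that Lemma A.2 associates with $e/(CB)$. Since $\beta<\alpha$, its definition includes $j=1$. On the graph of $u$, therefore,
$$
|D_ve|\lesssim B\Lambda^{\alpha-\beta}\le B\big(\ell^{\alpha-\beta}+\ell^{-\beta}\Lambda^\alpha\big).
$$
By (A.2), the sample average of $\Lambda^\alpha$ is $\lesssim h^\alpha+R/B$. Using $h\le\ell$, we obtain
$$
\frac{2\sigma^2}n\sum_i|\operatorname{tr}(F_iP_i)|
\le C\sigma^2\big(B\ell^{\alpha-\beta}+\ell^{-\beta}R\big)
\le CB\sigma^2\ell^{\alpha-\beta}+\tfrac12R^2+C'\sigma^4\ell^{-2\beta}.
$$
The definition of $\ell$ gives $\sigma^2\ell^{-2\beta}\le\ell^{\alpha-\beta}$, which completes the proof. ∎

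### A.3 Proof of Theorem 5

Lemma A.3 and the assumed loss bound give $R\lesssim\sigma\sqrt\eta$ and $S\lesssim\sqrt\eta$. Let $\Lambda_e$ and $\Lambda_F$ be the functions that Lemma A.2 associates with $e/(CB)$ and $F/(CB)$. Set
$$
\varepsilon=\Lambda_e^\alpha+\sigma^2,\qquad\rho=\Lambda_F^{\alpha-1}.
$$
Both $\sigma^2$ and $h^{\alpha-1}$ are at most $\ell^{\alpha-\beta}\le\min\{1,\eta\}$. So (A.2) gives the four stated bounds on $\varepsilon$ and $\rho$.

Write $x^\circ=\psi(o,v)$. Then $\delta\le r$, $|v-u(o)|\le2r$, and $P(o,v)(x-x^\circ)=0$. Bounded second derivatives give $|g-\bar g|\lesssim\sigma^2$. Expanding $\bar g$ at $x^\circ$ yields
$$
g(o,x)-x^\circ=e(o,v)+F(o,v)(x-x^\circ)+O(\delta^2+\sigma^2).
$$
By (A.3),
$$
|e(o,v)|\lesssim\Lambda_e(o)^\alpha+r^{\alpha/\beta},\qquad |F(o,v)|\lesssim\rho(o)+r^{(\alpha-1)/\beta}.
$$
Since $\delta\le r\le1$ and $\beta>1$, we have $r^{(\alpha-1)/\beta}\delta\le r^{\alpha/\beta}$. This proves (A.1). ∎

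## Appendix B: Training and iteration

### B.1 Supporting lemmas

Nearest-point projection onto a $C^\alpha$ manifold is in general only $C^{\alpha-1}$. The classical device of mollifying at a scale equal to the normal coordinate recovers the missing derivative.

**Lemma B.1.** *There is a compactly supported $\Pi$, independent of $\sigma$ and of the $o_i$, such that $\|\Pi\|_\alpha\lesssim1$ and $\mathcal L_\sigma(\Pi)\le k\sigma^2+C\sigma^4$. If $\varphi\in C^\infty$, then $\Pi\in C^\infty$.*

*Proof.* Put $\Phi=D_v\varphi$ and $W=(I+\Phi^\top\Phi)^{-1}\Phi^\top$. The columns $W_j$ are $C^{\alpha-1}$ functions of $\omega=(o,v)$. Let $\chi$ be a smooth, compactly supported probability density on $\mathbb R^{d+k}$, and define
$$
U_j(\omega,t)=t\int W_j(\omega+t\zeta)\chi(\zeta)\,d\zeta .
$$
Integration by parts gives
$$
\partial_{\omega_i}U_j=-\int W_j(\omega+t\zeta)\,\partial_i\chi\,d\zeta,\qquad
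\partial_tU_j=\int W_j(\omega+t\zeta)\big(\chi-\operatorname{div}(\zeta\chi)\big)\,d\zeta .
$$
Both have bounded $C^{\alpha-1}$ norm, so $U_j$ is $C^\alpha$. At $t=0$ we have $U_j=0$, $\partial_\omega U_j=0$ and $\partial_tU_j=W_j$.

For $x=(v,y)$, put
$$
\Pi(o,x)=\psi\Big(o,\ v+\sum_jU_j\big((o,v),\,y_j-\varphi_j(o,v)\big)\Big).
$$
This map fixes $M_o$. At a point of $M_o$, the differential in $x$ of the second argument of $\psi$ is
$$
dv+W(dy-\Phi\,dv)=(I+\Phi^\top\Phi)^{-1}(D_v\psi)^\top dx .
$$
Hence $D_x\Pi=P$ on $M_o$.

Multiply $\Pi$ by a compactly supported smooth cutoff equal to one near the graph of $f$ over $O$. Since $\alpha\ge3$,
$$
\Pi(o_i,a_i+\sigma z)-a_i=\sigma P_iz+\tfrac12\sigma^2D_x^2\Pi[z,z]+O(\sigma^3|z|^3).
$$
Square and take expectations. The term of order $\sigma^3$ is odd in $z$ and vanishes. ∎

**Lemma B.2.** *Suppose $\alpha\ge\beta+1$. Partition $O$ into dyadic cubes of side $s\in[Ah,2Ah)$, where $A$ is a large constant. On each cube, let $g_0$ be the least-squares polynomial of degree less than $\alpha$. Then $\operatorname{err}(g_0)\lesssim h^\beta$ and $\operatorname{off}(g_0)\lesssim h^{\beta+1}$.*

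*Proof.* A polynomial of bounded degree attains at least half its maximum modulus throughout some dyadic subcube of comparable side. For large $A$, coverage applies to this subcube. So the supremum of the polynomial on the cube is bounded by a constant times its root mean square over the data there.

Consequently $g_0(o)=\sum_iw_ia_i$, where the weights reproduce polynomials of degree less than $\alpha$, vanish outside the cube, and satisfy $\sum_i|w_i|\lesssim1$.

Let $T$ be the Taylor polynomial of $u$ at $o$. Write $u(o_i)=T(o_i)+b_i$, so that $|b_i|\lesssim h^\beta$ within the cube. With $\Phi=D_v\varphi(o,u(o))$,
$$
\varphi(o_i,u(o_i))=\varphi(o_i,T(o_i))+\Phi b_i+O(h^{\beta+1}).
$$
The weights reproduce the $C^\alpha$ function $\varphi(\cdot,T(\cdot))$ up to $O(h^\alpha)$. Put $b=\sum_iw_ib_i$. Then
$$
g_0(o)=\big(u(o)+b,\ \varphi(o,u(o))+\Phi b\big)+O(h^{\beta+1})=\psi(o,u(o)+b)+O(h^{\beta+1}),
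$$
where the last step uses $|b|^2\lesssim h^{2\beta}\le h^{\beta+1}$. Both claims follow. ∎

### B.2 Proof of Theorem 3

We have $\sigma^4\le\lambda$. Compare $g$ with $\Pi$, and apply Lemma A.3 with $B=1+\mathcal N(g)$:
$$
k\sigma^2-C\lambda(1+\mathcal N(g))+\lambda\mathcal N(g)^2
\le\mathcal L_\sigma(g)+\lambda\mathcal N(g)^2
\le k\sigma^2+\lambda\big(C+\mathcal N(\Pi)^2\big).
$$
Comparing the two ends gives $\mathcal N(g)\lesssim1+\mathcal N(\Pi)$. The second inequality gives the required loss bound. ∎

### B.3 Proof of Theorem 4

Write $r_t=|\pi_t(o)-f(o)|$ and $\delta_t=\operatorname{dist}(\pi_t(o),M_o)\le r_t$. Suppose that, at a given $o$ and for some $c>0$,
$$
r_0\lesssim h^\beta,\qquad\varepsilon(o)\lesssim h^\alpha,\qquad\rho(o)\lesssim h^c . \tag{B.1}
$$
We have $r_{t+1}\le r_t+\delta_t+|\pi_{t+1}(o)-\pi_t(o)^\circ|$. By (A.1) and induction, for any fixed number of steps and small enough $h$,
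$$
r_t\lesssim h^\beta,\qquad\delta_{t+1}\le|\pi_{t+1}(o)-\pi_t(o)^\circ|\lesssim h^\alpha+h^c\delta_t+\delta_t^2 . \tag{B.2}
$$

**Part (a).** The objective separates, so $g_0$ and $g$ each minimize their own part to within $\lambda$. Here $\ell=h$, and Theorem 3 shows that $g$ is well trained. Theorem 5 then gives $\|\varepsilon\|_{L^2}\lesssim h^\alpha$ and $\|\rho\|_{L^2}\lesssim h^{(\alpha-\beta)/2}$.

Mollify $f$ at scale $h$ with a kernel that reproduces polynomials of degree less than $q$. The result $f_h$ satisfies $\sup|f_h-f|\lesssim h^\beta$ and $\|f_h\|_\alpha\lesssim h^{\beta-\alpha}$. Comparing $g_0$ with $f_h$ gives
$$
\mathcal L_{\rm reg}(g_0)\lesssim h^{2\beta},\qquad\|g_0\|_\alpha\lesssim h^{\beta-\alpha}.
$$
Apply Lemma A.2, with $\gamma=\alpha$, to a small constant multiple of $h^{\alpha-\beta}(g_0-f_h)$. This function does not depend on $v$ and has $R\lesssim h^\alpha$. We obtain $\|g_0-f\|_{L^2}\lesssim h^\beta$.

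By Markov's inequality, (B.1) holds with $c=(\alpha-\beta)/2$ outside a set of volume $\tau$. There, (B.2) gives $\delta_t\lesssim h^{b_t}$, where
$$
b_0=\beta,\qquad b_{t+1}=\min\{\alpha,\ b_t+c,\ 2b_t\}.
$$
The exponent doubles until it is at least $c$. Since $c<\alpha/2$, this takes at most $\lceil\log_2(\alpha/\beta)\rceil-1$ steps. Two further steps reach $\alpha$, because $\beta+2c=\alpha$.

**Part (b).** Again $\ell=h$. The supremum bounds in Theorem 5 give (B.1) at every $o$, with
$$
c=\frac{(\alpha-\beta)(\alpha-1)}{2\alpha-2+d}.
$$
By (B.2), $\delta_{t+1}\lesssim h^\alpha+h^{\min\{c,\beta\}}\delta_t$. So $K=\lceil(\alpha-\beta)/\min\{c,\beta\}\rceil$ suffices.

**Part (c).** The exponent from (b) satisfies $c\ge(\alpha-\beta)/2-d/4\ge\beta+1$, and $\alpha\ge2\beta+2$. Lemma B.2 gives $\delta_0\lesssim h^{\beta+1}$. One application of (B.2) gives $|\pi_1(o)-\pi_0(o)^\circ|\lesssim h^{2\beta+2}$, which implies the two remaining claims. ∎

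## Appendix C: Lower bounds

We use the following standard fact. Suppose functions $b_s$, indexed by dyadic lengths $s\le1$, satisfy $|D^jb_s|\le s^{\beta-j}$ for $0\le j\le q$. Then
$$
\Big\|\sum_sb_s\Big\|_\beta\lesssim1. \tag{C.1}
$$
Indeed, the derivatives of order at most $q-1$ are summable. An increment of the derivative of order $q-1$ over a distance $t$ is bounded by a constant times $\sum_s\min\{s^{\beta-q+1},\,ts^{\beta-q}\}\lesssim t^{\beta-q+1}$.

Let $u_*$ be the center of $\mathcal U$. Let $s$ be the largest dyadic length with $s^{-d}\ge2n$, so that $s\asymp n^{-1/d}$. At least half the cubes of side $s$ contain no observation. Call these cubes *empty*.

For each dyadic cube $Q$, let $\chi_Q$ be a rescaled copy of one smooth bump. It is supported inside $Q$ and equals one on the concentric cube of half the side. The inner cubes of the empty cubes form a set $O'$ of volume at least $2^{-d-1}$.

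### C.1 Proof of Theorem 1

**Part (a).** Let $o$ be the center of an empty cube, and write $\pi(o)=(v,y)$. Then
$$
\operatorname{dist}(\pi(o),M_o)=\frac{|y-\langle o,v\rangle|}{\sqrt{1+|o|^2}},\qquad
y-\langle o,v\rangle=\sum_iw_i(o)\,\langle o_i-o,\,u(o_i)\rangle .
$$
Choose a smooth $V:\mathbb R^d\to\mathbb R^d$ with $V(\zeta)=\zeta/|\zeta|^2$ for $|\zeta|\ge1/2$. Put $U(o')=s^\beta V((o'-o)/s)$. Then $\|U\|_\beta\lesssim1$, and $\langle o_i-o,U(o_i)\rangle=s^{\beta+1}$ for every $i$.

For a small constant $c$, both $u_*\pm cU$ lie in $\mathcal U$. Their values of $y-\langle o,v\rangle$ differ by $2cs^{\beta+1}|\sum_iw_i(o)|\ge cs^{\beta+1}$. One of them gives the claim.

**Part (b).** Take the prior
$$
u=u_*+c\sum_Q\zeta_Q\,s_Q^\beta\,\chi_Q\,\mathbf e_1,
$$
where the sum is over all dyadic cubes and the $\zeta_Q$ are independent and uniform on $[-1,1]$. By (C.1), this prior is supported in $\mathcal U$ for small $c$.

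If $Q$ is empty, the data are a function of the other coefficients, which are independent of $\zeta_Q$. Hence
$$
\operatorname{Var}(u_1(o)\mid\text{data})\ge c^2s^{2\beta}/3\qquad\text{for }o\in O'.
$$
This proves the bound on validation error.

Write $\pi_{\rm Bayes}(o)=(v,y)$. Strong convexity gives
$$
y-\varphi(o,v)=\mathbb E[\varphi(o,u(o))\mid\text{data}]-\varphi\big(o,\mathbb E[u(o)\mid\text{data}]\big)\gtrsim s^{2\beta}.
$$
The prediction and its nearest point on $M_o$ lie in a fixed bounded region. On that region, $y-\varphi(o,v)$ is Lipschitz and vanishes on $M_o$. The distance bound follows. ∎

### C.2 Proof of Proposition 4.1

Take the expert $u_*$ and the two tasks
$$
\varphi_\pm(o,v)=\pm s^\alpha\sum_{Q\text{ empty}}\chi_Q(o).
$$
Both have bounded $C^\alpha$ norm, and they produce identical data. For $o\in O'$, the two manifolds are parallel planes at distance $2s^\alpha$. Every action is therefore at distance at least $s^\alpha$ from one of them. Averaging over the two tasks proves the claim. ∎

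## Appendix D: Irregular experts are typical

We prove Proposition 2.1.

**Openness.** On each cube $Q$, a perturbation of $C^\beta$ norm $\tau$ is within $C\tau s_Q^\beta$ of its Taylor polynomial. It therefore reduces $\kappa$ by at most $C\tau$.

**A sufficient condition.** Fix a power of two $A>k(q+1)$. In a dyadic cube $Q$ with corner $o_Q$ and side $s$, take the points
$$
o_Q+(s/A)(i,1,\dots,1),\qquad1\le i\le k(q+1).
$$
Split them into $k$ runs of $q+1$ consecutive points. Let $\Delta_Qu$ be the $k\times k$ matrix whose columns are the $q$-th finite differences of $u$ along these runs.

These differences annihilate polynomials of degree less than $q$. So, for every such polynomial $p$ and every unit vector $\theta$,
$$
\sup_Q|\theta\cdot u-p|\ge2^{-q}k^{-1/2}\,\sigma_{\min}(\Delta_Qu), \tag{D.1}
$$
where $\sigma_{\min}$ denotes the least singular value.

**Local perturbations.** In each run, choose a point with odd $i$ and place a bump of radius $s/(2A)$ there. This bump vanishes at every other point of $(s/A)\mathbb Z^d$. In particular, it vanishes at all points used by larger cubes, since these lie in $(2s/A)\mathbb Z^d$.

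Thus, for any matrix $Z_Q$, we can add $s^\beta Z_Q$ to $\Delta_Qu$ without affecting any other cube of the same or larger size. The added function has derivatives of order $j$ bounded by $C|Z_Q|s^{\beta-j}$. By (C.1), doing this for all cubes changes $u$ by $\lesssim\sup_Q|Z_Q|$ in $C^\beta$.

**Density.** Proceed from large cubes to small ones. Let $Z_Q$ be $\tau$ times an orthogonal polar factor of the current matrix $\Delta_Qu$. Then $\sigma_{\min}(\Delta_Qu)\ge\tau s_Q^\beta$, and later steps leave this matrix unchanged. By (D.1), the limit is irregular at all scales. Letting $\tau\to0$ completes the proof of (a).

**Random perturbations.** For $s_Q=2^{-j}$, put $Z_Q=\tau(1+j)^{-2}Y_Q$, where all entries of all the $Y_Q$ are independent and uniform on $[-1,1]$. Let $U$ be the resulting sum of bumps.

For any fixed matrix $X$, we have $\sigma_{\min}(X+Y_Q)\ge c_k$ with probability at least $1/2$, where $c_k>0$ depends only on $k$. To see this, note that $\sigma_{\min}$ is at least $k^{-1/2}$ times the least distance from a column to the span of the others. Conditionally on the other columns, the component of a column along a unit normal to their span has density at most $\sqrt k/2$.

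Call a cube of level $j$ *good* if
$$
\sigma_{\min}(\Delta_Q(u_0+U))\ge c_k\tau(1+j)^{-2}s_Q^\beta .
$$
Conditionally on all coarser levels, the cubes of one level are good independently, each with probability at least $1/2$.

A cube of level $j$ contains at least $(d+1)(j+1)$ cubes of level $j+\lceil\log_2((d+1)(j+1))\rceil$. The probability that some cube of level $j$ has no good subcube at that level is at most $2^{jd}\,2^{-(d+1)(j+1)}$, which is summable in $j$.

By the Borel–Cantelli lemma, almost surely every sufficiently small cube $Q$ contains a good cube of side $\gtrsim s_Q/(1+j)$, where $j$ is the level of $Q$. Applying (D.1) to that subcube gives
$$
\sup_Q|\theta\cdot(u_0+U)-p|\gtrsim\tau(1+j)^{-\beta-2}s_Q^\beta .
$$
The finitely many larger cubes inherit this bound from their subcubes, with a smaller random constant. Since $1+j\lesssim\log(2/h)$ whenever $s_Q\ge h$, this proves (b). ∎
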